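# Sharp Local Rotation Invariance of Combined Scattering with Zero-Phase Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combined scattering applies a wavelet scattering of depth $m$ in space, and then a second scattering along a compact group $G$ of rotations. It is meant to be nearly invariant to deformations of small strain, the strain being the largest distance from the Jacobian matrix to $G$. We consider connected groups and unitary band-limited wavelet transforms, with spatial wavelets whose Fourier transform is smooth, real and supported in a half-space. Apart from the usual translation term, the optimal Lipschitz constant with respect to the strain is proved to be of order $m^{3/2}$. For these wavelets, the logarithm in Mallat's depth $m$ local invariance estimate can be replaced by its square root, and by no increasing function of smaller order. The lower bound is obtained with Riesz products placed at the centers of logarithmic spirals.

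## 1 Introduction

A deformation $D_\tau f(x)=f(x-\tau(x))$ may turn different parts of an image by different angles while hardly stretching any of them. A representation is locally rotation invariant if its error is controlled by the stretching alone. For a compact group $G$ of rotations, the stretching is measured by the strain
$$\varepsilon(\tau)=\sup_x\ \mathrm{dist}\big(\mathbf 1-\nabla\tau(x),\,G\big).$$
If $|\nabla\tau|_\infty\le 1/2$, expanding the exponential map gives
$$\varepsilon(\tau)\le C\,\varepsilon_1(\tau)\quad\text{with}\quad \varepsilon_1(\tau)=|\nabla\tau^\perp|_\infty+|\nabla\tau|_\infty^2, \tag{1}$$
where $\nabla\tau^\perp$ is the component of $\nabla\tau$ orthogonal to the Lie algebra of $G$.

Mallat [11, Section 6] proposed to obtain local invariance with a combined scattering $\Phi_m=\widetilde S S_m$. The operator $S_m$ is a spatial scattering of depth $m$, averaged at a scale $2^J$, and $\widetilde S$ is a scattering along $G$. Theorem 7 and Corollary 2 of [11] give the estimate
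$$\|\Phi_mD_\tau f-\Phi_mf\|\le C\,m\,\|f\|\Big(2^{-J}|\tau|_\infty+\varepsilon_1(\tau)\,L(\tau)+|H\tau|_\infty\Big), \tag{2}$$
where $H\tau$ is the Hessian and $L(\tau)=\max(1,\log(|\tau|_\infty/|\nabla\tau|_\infty))$. At infinite depth, $m\|f\|$ is replaced by a mixed scattering norm $\|Sf\|_1$.

The logarithm matters. By a logarithmic form of Korn's inequality, the parenthesis in (2) is never smaller than $c\,|\nabla\tau|_\infty$. As it stands, (2) therefore does not say that local rotations cost less than other deformations. One needs to know how far the logarithm can be reduced.

We answer this question for connected $G$ and for the wavelets specified in Section 2. They are unitary and band-limited, and the spatial wavelet has a smooth real Fourier transform supported in a half-space. For $\varepsilon(\tau)\le1/2$ we prove that
$$\|\Phi_mD_\tau f-\Phi_mf\|\le C\,\|f\|\Big(2^{-J}|\tau|_\infty+m^{3/2}\,\varepsilon(\tau)\Big). \tag{3}$$
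The main theorem shows that the exponent $3/2$ is attained for every such wavelet. A strain of order $m^{-3/2}$ can move $\Phi_mf$ by $\|f\|/2$, while the translation and Hessian terms are exponentially small. We also prove that (2) holds with $\sqrt{L(\tau)}$ in place of $L(\tau)$, and that this square root cannot be improved.

The exponent is the sum of two contributions. A signal with $m$ layers of nested oscillations has scattering coefficients which resolve its orientation up to an angle $m^{-1/2}$. A spiral of strain $\varepsilon$ which extends over $m$ octaves turns its center by an angle of order $m\varepsilon$, and $O(m)$ further layers carry the energy across these octaves. Spatial averaging then mixes parts of the signal that have been turned by different angles, before the scattering along $G$ can compensate for the rotations.

Earlier stability estimates are expressed with the full gradient $\nabla\tau$ and grow at most linearly with the depth. This is the case in [11, Theorem 3], in its extension to Hölder gradients by Nicola and Trapasso [12], and for the kernel networks of Bietti and Mairal [1]. The instability results of [12] concern rough deformations, and those of Getter and Trapasso [7] concern wave-packet filters. Neither is an effect of depth. Sifre and Mallat [13] observed that treating translations and rotations separately can confuse different images. Our lower bound concerns the stability of this separable architecture. The geometric tools come from John's work on rotation and strain [9].

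Section 2 defines the combined scattering and studies global rotations of its paths. Section 3 proves the upper bounds, with commutator estimates for functions of bounded mean oscillation. Section 4 constructs the example which attains them.

## 2 Combined Scattering

Throughout, $d\ge2$ and $G$ is a closed connected subgroup of $SO(d)$, with Lie algebra $\mathfrak g$ and Haar probability measure $d\gamma$. Signals are real valued, and $|\beta|$ is the operator norm of a matrix. Unless otherwise stated, constants $c,C>0$ depend only on $G$ and on the wavelets.

### 2.1 Wavelets and Paths

We suppose that $\hat\psi$ and $\hat\phi$ are real, smooth and compactly supported, that $\hat\phi$ is even and $G$-invariant, and that the support of $\hat\psi$ lies in an open half-space $\{\omega\cdot\nu>0\}$. We also impose the unitary Littlewood-Paley condition
$$\hat\phi(\omega)^2+\frac12\sum_{j<0}\int_G\Big(\hat\psi(2^j\gamma^{-1}\omega)^2+\hat\psi(-2^j\gamma^{-1}\omega)^2\Big)d\gamma=1. \tag{4}$$
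For $G=SO(d)$, one may take for $\hat\psi$ a radial Meyer profile multiplied by a smooth angular window of unit norm, supported in an open hemisphere.

Let $\Lambda=\{(j,\gamma):j<J,\ \gamma\in G\}$, with the product of the counting and Haar measures. For $\lambda=(j,\gamma)$ we set $\psi_\lambda(x)=2^{-dj}\psi(2^{-j}\gamma^{-1}x)$, $\phi_J(x)=2^{-dJ}\phi(2^{-J}x)$ and
$$W_\lambda f=f\star\psi_\lambda,\qquad Af=f\star\phi_J,\qquad \overline Wf=\{Af,\ W_\lambda f\}_{\lambda\in\Lambda}.$$
By (4), $\overline W$ is an isometry on real functions. For a path $p=(\lambda_1,\dots,\lambda_k)$, let
$$U(p)f=\big|W_{\lambda_k}\cdots|W_{\lambda_1}f|\cdots\big|,\qquad U^kf=\{U(p)f\}_{p\in\Lambda^k},\qquad U^0f=f.$$
The scattering operators and the mixed norm are
$$S_mf=\{AU^kf\}_{0\le k<m},\qquad Sf=\{AU^kf\}_{k\ge0},\qquad \|Sf\|_1=\sum_{k\ge0}\|U^kf\|.$$
The state of the network after $k$ layers is $\overline U^kf=\{S_kf,U^kf\}$. The operator $\overline U^k$ is contractive and preserves the norm. Hence $S$ and $S_m$ are contractive, and $\|U^kf\|$ is non-increasing in $k$.

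The next proposition uses the demodulation mechanism behind the energy decay results of [11, 15, 16].

**Proposition 1** *There exists $\kappa<1$ such that*
$$\|U^kf\|\le C\,2^J\kappa^k\,\|\nabla f\|\qquad\text{for all }k\ge1. \tag{5}$$
*Moreover, $\|Sf\|=\|f\|$ for all $f\in\mathbf L^2(\mathbb R^d)$.*

*Proof:* If $t>0$ is small enough, then $|\omega-t\nu|\le\kappa|\omega|$ on the support of $\hat\psi$, for some $\kappa<1$. With $\xi_\lambda=2^{-j}t\gamma\nu$, this gives
$$\big\|\nabla|W_\lambda u|\big\|\le\|\nabla(e^{-i\xi_\lambda\cdot x}W_\lambda u)\|\le\kappa\|W_\lambda\nabla u\|.$$
Hence $\|\nabla U^kf\|\le\kappa^k\|\nabla f\|$. All $\hat\psi_\lambda$ vanish for $|\omega|\le c2^{-J}$, so $\|U^kf\|\le C2^J\|\nabla U^{k-1}f\|$, which proves (5). By density and contraction, $\|U^kf\|\to0$ for all $f\in\mathbf L^2$, so $S$ preserves the norm. $\square$

Let $w_j(x)=2^{-dj}(1+2^{-j}|x|)^{-d-1}$. Since $\hat\phi$ has compact support, $Sf=\chi_J\star Sf$ for a dilated Schwartz function $\chi$. If $|\tau|_\infty\le2^J$, then $|\chi_J(x-\tau(x)-y)-\chi_J(x-y)|\le C2^{-J}|\tau|_\infty w_J(x-y)$. It follows that
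$$\|D_\tau Sf-Sf\|\le C\,2^{-J}|\tau|_\infty\|f\|. \tag{6}$$
For $|\tau|_\infty>2^J$, (6) is immediate whenever $\|D_\tau\|\le2^{d/2}$, which holds for all deformations below.

### 2.2 Scattering along the Group

Let $\Delta$ be the Laplacian of a bi-invariant metric on $G$. The eigenvalues of $\sqrt{-\Delta}$ are called angular frequencies. A wavelet transform on $G$ is a family of bounded operators $\{\widetilde W_l\}_{l<0}$ which commute with left translations, and hence with $\Delta$, and which satisfy
$$\Big(\int_Gh\,d\gamma\Big)^2+\sum_l\|\widetilde W_lh\|^2=\|h\|^2\qquad\text{for real }h\in\mathbf L^2(G).$$
We suppose that $\widetilde W_l$ vanishes on angular frequencies outside $[\mu^{-1}2^{-l},\mu2^{-l}]$, for a fixed $\mu>1$. Examples are the spectral wavelets of [5] and, on $SO(2)$, periodized analytic Meyer wavelets.

The scattering $\widetilde Sh$ is the family of all integrals $\int_G|\widetilde W_{l_k}\cdots|\widetilde W_{l_1}h|\cdots|\,d\gamma$, together with $\int_Gh\,d\gamma$. It is contractive and invariant to left translations. It also preserves the norm without further conditions. The corresponding question on $\mathbb R^d$ is studied in [6].

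**Proposition 2** *For all real $h\in\mathbf L^2(G)$, $\|\widetilde Sh\|=\|h\|$.*

*Proof:* By density we may suppose that $h$ is smooth. Let $E_k$ be the energy of layer $k\ge1$ before integration. The functions of this layer are non-negative, so the squares of their $\mathbf L^1$ norms sum to $E_k-E_{k+1}$. The squared norms of their gradients sum to at most $\|\nabla h\|^2$.

By Rellich's theorem, for each $\eta>0$ there exists $C_\eta$ with $\|v\|^2\le\eta\|\nabla v\|^2+C_\eta\|v\|_{\mathbf L^1}^2$. Hence $E_k\le\eta\|\nabla h\|^2+C_\eta(E_k-E_{k+1})$. Letting $k\to\infty$ and then $\eta\to0$ gives $E_k\to0$. $\square$

An element $\beta\in G$ acts on a path $p=\{(j_n,\gamma_n)\}_n$ by $\beta p=\{(j_n,\beta\gamma_n)\}_n$. It acts unitarily on functions of paths by
$$\pi_\beta F(p)=F(\beta p).$$
Write $p=\gamma_1\bar p$, where the first rotation of $\bar p$ is the identity. The operators $\Delta$, $\widetilde W_l$ and $\widetilde S$ are applied along $\gamma_1$, with $x$ and $\bar p$ fixed. The coefficient of the empty path is treated as a constant function on $G$. The combined scattering operators are
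$$\Phi_m=\widetilde SS_m\qquad\text{and}\qquad\Phi=\widetilde SS.$$

### 2.3 Rotation of Paths

Rotating a path of length $k$ modifies $k$ filters. Because $\hat\psi$ is real, the resulting errors add in squares.

**Proposition 3** *For all $k\ge1$ and $\beta\in G$,*
$$\|\pi_\beta\overline U^kf-\overline U^kf\|\le C\sqrt k\,|\beta-\mathbf 1|\,\|f\|. \tag{7}$$

*Proof:* For real $u$ and $u'$, the Plancherel formula gives
$$\mathrm{Re}\,\langle\overline Wu,\pi_\beta\overline Wu'\rangle=(2\pi)^{-d}\int\mathrm{Re}\big(\hat u\,\overline{\hat u'}\big)\,M\,d\omega,$$
with the real multiplier
$$M=\hat\phi_J^2+\int_\Lambda\hat\psi_\lambda\hat\psi_{\beta\lambda}\,d\lambda=\hat\phi_J^2+\int_\Lambda\hat\psi_\lambda^2\,d\lambda-\frac12\int_\Lambda(\hat\psi_\lambda-\hat\psi_{\beta\lambda})^2d\lambda.$$
The last integral is at most $C|\beta-\mathbf 1|^2$, since a bounded number of scales contribute at each $\omega$. The function $\mathrm{Re}(\hat u\,\overline{\hat u'})$ is even, and by (4) the even part of the first two terms is $1$. Hence
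$$\|\overline Wu-\pi_\beta\overline Wu'\|^2\le\|u-u'\|^2+C|\beta-\mathbf 1|^2\|u\|\,\|u'\|.$$
Apply this to $u=U(p)f$ and $u'=U(\beta p)f$, take the modulus of the wavelet coefficients, and integrate over $p\in\Lambda^k$. The square of the left side of (7) thus increases by at most $C|\beta-\mathbf 1|^2\|f\|^2$ from $k$ to $k+1$. $\square$

Fix a basis $X_1,\dots,X_r$ of $\mathfrak g$, and let $\partial_X$ be the generator of the unitary group $\pi_{\exp tX}$. We write $\|F\|_*^2=\|F\|^2+\sum_a\|\partial_{X_a}F\|^2$. Since $G$ is compact and connected,
$$\|\pi_\beta F-\pi_\alpha F\|\le C\,|\beta-\alpha|\,\|F\|_*. \tag{8}$$
A vector with a Lipschitz orbit belongs to the domain of the generator, so (7) implies
$$\int\|\overline U^kf(x)\|_*^2\,dx\le C\,(k+1)\,\|f\|^2. \tag{9}$$

## 3 Stability to Strain

Section 3.1 reviews how the local rotation of a deformation may vary when its strain is small. Section 3.2 derives the upper bounds.

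### 3.1 Strain and Local Rotations

Let $\tau$ be bounded and $C^1$, with $\varepsilon=\varepsilon(\tau)\le1/2$. Then $\zeta(x)=x-\tau(x)$ is a diffeomorphism, and both $\zeta$ and $\zeta^{-1}$ are $2$-Lipschitz. Choose a measurable $\beta(x)\in G$ with $|\nabla\zeta(x)-\beta(x)|\le\varepsilon$.

John [9] proved that a small strain forces a small mean oscillation of $\nabla\zeta$. We use the form due to Friesecke, James and Müller [4, Theorem 3.1]: for every ball $B$ there exists $R\in SO(d)$ such that
$$\int_B|\nabla\zeta-R|^2\le C\int_B\mathrm{dist}(\nabla\zeta,SO(d))^2.$$
Hence $\|\nabla\zeta\|_{BMO}\le C\varepsilon$. Let $\beta_B$ be a measurably chosen point of $G$ closest to the mean of $\nabla\zeta$ on $B$. It is within $C\varepsilon$ of this mean. The John-Nirenberg inequality [14, Chapter IV] gives, for $1\le q<\infty$,
$$\Big(\frac1{|B|}\int_B|\nabla\zeta-\beta_B|^q+|\beta-\beta_B|^q\Big)^{1/q}\le C_q\,\varepsilon. \tag{10}$$
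If $B\subset B'$ have radii $\rho$ and $\rho'$, then successive doublings give
$$|\beta_B-\beta_{B'}|\le C\,\varepsilon\,\big(1+\log(\rho'/\rho)\big). \tag{11}$$
The following logarithmic Korn inequality is a standard consequence.

**Proposition 4** *If $\tau$ is also $C^2$, then $|\nabla\tau|_\infty\le C\big(\varepsilon(\tau)L(\tau)+|H\tau|_\infty\big)$.*

*Proof:* We may suppose that $\tau$ is not constant. Let $\rho=\max(1,2d|\tau|_\infty/|\nabla\tau|_\infty)$. The matrix $\nabla\tau(x)$ is within $C|H\tau|_\infty$ of its mean on $B(x,1)$. By (11), this mean is within $C\varepsilon L(\tau)$ of the mean on $B(x,\rho)$. By the divergence theorem, the latter has norm at most $d|\tau|_\infty/\rho\le|\nabla\tau|_\infty/2$. $\square$

### 3.2 Local Invariance

**Theorem 1** *For the groups and wavelets of Section 2, there exists $C$ such that for all $J$, $m\ge1$, $f\in\mathbf L^2(\mathbb R^d)$ and all bounded $C^1$ fields $\tau$ with $\varepsilon=\varepsilon(\tau)\le1/2$,*
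$$\|\Phi_mD_\tau f-\Phi_mf\|\le C\,\|f\|\Big(2^{-J}|\tau|_\infty+m\,\min\big(\varepsilon\sqrt m,\ \sqrt{\varepsilon\,|\nabla\tau|_\infty}\big)\Big). \tag{12}$$

*Proof:* For a function $u(x,p)$ of position and path, define the twisted deformation
$$\mathcal Du(x,p)=u\big(\zeta(x),\beta(x)p\big).$$
It commutes with the modulus. It acts on each wavelet layer in two ways, by rotating the new filter and by rotating the indices of the earlier layers. The first effect is controlled by a version of [11, Lemma 8] without logarithm or Hessian, proved in Appendix A.

**Lemma 1** *For all $u\in\mathbf L^2(\mathbb R^d)$, $\|\overline WD_\tau u-\mathcal D\overline Wu\|\le C\varepsilon\|u\|$.*

The second effect arises because a convolution mixes points $x$ with different rotations $\beta(x)$. It is controlled by the next lemma, proved in Appendix B.

**Lemma 2** *Let $v$ take its values in $\mathbf L^2(\Lambda^k)$, and let $\pi_{\beta(x)}$ act on the variable $p\in\Lambda^k$ only. With $C$ independent of $k$,*
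$$\|\overline W(\pi_{\beta(\cdot)}v)-\pi_{\beta(\cdot)}\overline Wv\|^2\le C\varepsilon^2\int\|v(x)\|_*^2\,dx.$$

Apply Lemma 2 to $v=D_\tau U^kf$, and then Lemma 1 to each signal $U(p)f$. With (9), we get
$$\|\overline W\mathcal DU^kf-\mathcal D\overline WU^kf\|\le C\varepsilon\sqrt{k+1}\,\|f\|.$$
Each layer is contractive, so
$$\|\overline U^{k+1}D_\tau f-\mathcal D\overline U^{k+1}f\|\le\|\overline U^kD_\tau f-\mathcal D\overline U^kf\|+C\varepsilon\sqrt{k+1}\,\|f\|.$$
Summing over $k<n$ gives
$$\|\overline U^nD_\tau f-\mathcal D\overline U^nf\|\le C\varepsilon\,n^{3/2}\|f\|. \tag{13}$$
The operator $\widetilde S$ acts at fixed $x$ and is invariant to $\pi_{\beta(x)}$, so $\widetilde S\mathcal D=\widetilde SD_\tau$. Since it is contractive, (13) with $n=m$ and (6) prove (3).

It remains to treat the case $|\nabla\tau|_\infty<m\varepsilon$. Since $\mathbf 1\in G$, we have $\varepsilon\le|\nabla\tau|_\infty$ and $|\beta(x)-\mathbf 1|\le2|\nabla\tau|_\infty$. Let $n=\lceil|\nabla\tau|_\infty/\varepsilon\rceil\le m$. By (8) and (9), replacing $\mathcal D$ by $D_\tau$ in (13) costs at most $C|\nabla\tau|_\infty\sqrt n\,\|f\|$. Hence
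$$\|\overline U^nD_\tau f-D_\tau\overline U^nf\|\le C\varepsilon\,n^{3/2}\|f\|.$$
Divide the network into $\lceil m/n\rceil\le 2m/n$ blocks of $n$ layers, and apply this inequality to each signal entering a block. The blocks are contractive, so their errors add:
$$\|S_mD_\tau f-D_\tau S_mf\|\le C\,m\,\varepsilon\sqrt n\,\|f\|\le C\,m\sqrt{\varepsilon|\nabla\tau|_\infty}\,\|f\|.$$
Together with (6) and the contraction of $\widetilde S$, this proves (12). $\square$

Proposition 4 gives $\sqrt{\varepsilon|\nabla\tau|_\infty}\le C(\varepsilon\sqrt{L(\tau)}+|H\tau|_\infty)$. With (1), we obtain the following improvement of (2).

**Corollary 1** *For the same groups and wavelets, if $\tau$ is bounded and $C^2$ with $|\nabla\tau|_\infty\le1/2$, then*
$$\|\Phi_mD_\tau f-\Phi_mf\|\le C\,\|f\|\Big(2^{-J}|\tau|_\infty+m\,\varepsilon_1(\tau)\sqrt{L(\tau)}+m\,|H\tau|_\infty\Big).$$

## 4 Lower Bound

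Section 4.1 proves that the exponent $3/2$ is attained. Section 4.2 derives that the square root in Corollary 1 is optimal.

### 4.1 Riesz Products in Logarithmic Spirals

**Theorem 2** *For the groups and wavelets of Section 2, there exist $c,C>0$ such that for every sufficiently large $m$ there is a scale $2^J$ with the following properties.*

*(a) There exist smooth compactly supported $f$ and $\tau$, with $\|f\|=1$ and $2^{-J}|\tau|_\infty+|H\tau|_\infty\le e^{-cm}$, such that*
$$\varepsilon(\tau)\le C\,m^{-3/2}\qquad\text{and}\qquad\|\Phi_mD_\tau f-\Phi_mf\|\ge1/2.$$

*(b) There exist smooth compactly supported $f$ and $\tau$, with $\|f\|=1$, $\|Sf\|_1\le m$, $L(\tau)\le m$ and $2^{-J}|\tau|_\infty+|H\tau|_\infty\le e^{-cm}$, such that*
$$\varepsilon_1(\tau)\le C\,m^{-5/2}\qquad\text{and}\qquad\|\Phi_mD_\tau f-\Phi_mf\|\ge1/m.$$

*Proof:* The signal is a row of copies of one oriented pattern. We show that when the copies are parallel, the scattering energy lies at high angular frequencies. When their orientations are in arithmetic progression, rotating the path has nearly the same effect as translating the row, so the energy lies at lower angular frequencies. A flow of small strain joins the two configurations.

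Let $n=\lfloor m/100\rfloor$. Constants $T,\rho,\delta,K,\sigma$ will be chosen in this order, independently of $n$, with $\delta,\sigma\le1\le\rho$. We set $\ell=\lfloor\sigma n\rfloor$ and $J=3\ell$. Limits are taken as $n\to\infty$.

*The signals.* Fix a unit vector $\xi$ orthogonal to $\nu$. Let $b(x)=2^{-d\ell/2}b_0(2^{-\ell}x)$, where $b_0\ge0$ is smooth, radial, supported in the unit ball and of norm $1$. The pattern is the Riesz product
$$F(x)=b(x)\prod_{k=1}^n\sqrt{2/3}\,\big(1+\cos(2^{N_k}\xi\cdot x)\big),$$
where the integers $N_1<\dots<N_n$ are chosen below. For $i\in\mathbb Z^r$ and $s\in\mathbb R$, let
$$X(i)=\sum_{a=1}^ri_aX_a,\qquad\beta_i^s=\exp\Big(\frac{s\,\delta\,X(i)}{\sqrt n}\Big),\qquad x_i=3\cdot4^\ell\Big(\sum_{a=1}^ri_aK^{a-1}\Big)\xi.$$
The map $i\mapsto x_i$ is additive. On $I=\{1,\dots,K\}^r$, its values are at least $3\cdot4^\ell$ apart. For $0\le s\le1$ we define
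$$f_s(x)=|I|^{-1/2}\sum_{i\in I}F\big(\beta_i^{-s}(x-x_i)\big).$$

*The deformations.* Let $\theta_0$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\theta(x)=\theta_0(\ell^{-1}\log_2|x|)$, with $\theta(0)=1$. Define
$$\zeta_s(x)=x_i+\beta_i^{-s\theta(x-x_i)}(x-x_i)\qquad\text{if }|x-x_i|\le4^\ell,\ i\in I,$$
and $\zeta_s(x)=x$ elsewhere. Let $\tau_s(x)=x-\zeta_s(x)$. Each sphere centered at $x_i$ in these balls is rotated, and $D_{\tau_{s'}}f_s=f_{s+s'}$.

We have $|x|\,|\nabla\theta|+|x|^2|H\theta|\le C/\ell$, and these derivatives vanish for $|x|\le2^\ell$. With constants depending on $\delta,K,\sigma$, it follows that
$$\nabla\zeta_s(x)=\beta_i^{-s\theta(x-x_i)}+O(s\,n^{-3/2}).$$
The matrix $\mathbf 1-\beta_i^{-s\theta}$ has norm $O(sn^{-1/2})$ and is within $O(s^2/n)$ of $\mathfrak g$. Hence
$$\varepsilon(\tau_s)\le\frac{Cs}{n^{3/2}},\qquad\varepsilon_1(\tau_s)\le\frac{Cs}{n^{3/2}}+\frac{Cs^2}{n},\qquad2^{-J}|\tau_s|_\infty+|H\tau_s|_\infty\le C2^{-\ell}. \tag{14}$$
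Since $\tau_s$ vanishes on the boundary of each ball, $|\tau_s|_\infty\le4^\ell|\nabla\tau_s|_\infty$, so $L(\tau_s)\le2\ell\le m$.

*Demodulation.* Each factor of the Riesz product is either skipped by a path, or demodulated by one wavelet. Let $Q=\{\circ\}\cup(\mathbb Z\times G)$, where the point $\circ$ has mass $1$ and is fixed by $G$. The corresponding amplitudes are
$$a(\circ)=\sqrt{2/3},\qquad a(j,\gamma)=6^{-1/2}\big(|\hat\psi(2^j\gamma^{-1}\xi)|+|\hat\psi(-2^j\gamma^{-1}\xi)|\big).$$
At most one of the two terms is non-zero, so (4) gives $\int_Qa^2=2/3+1/3=1$.

The function $a$ is Lipschitz in $\gamma$, and vanishes for all but finitely many $j$. Therefore
$$\|\pi_{\exp X}a-a\|^2=\Gamma(X)+o(|X|^2),\qquad\text{with }\ \Gamma(X)=\|\partial_Xa\|^2.$$
Since $\xi\cdot\nu=0$, we have $a(j,\mathbf 1)=0$ for all $j$. Some $a(j,\cdot)$ is thus non-constant. As $G$ is connected, the quadratic form $\Gamma$ is not zero.

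For $q\in Q^n$, let $a_n(q)=\prod_ka(q_k)$. As in Kakutani's theorem [10], inner products multiply:
$$\|\pi_\beta a_n-a_n\|^2=2-2\Big(1-\frac12\|\pi_\beta a-a\|^2\Big)^n\le C\,n\,|\beta-\mathbf 1|^2. \tag{15}$$
Once all factors have been processed, the signal that remains is the envelope
$$E_s(q)(x)=|I|^{-1/2}\sum_{i\in I}a_n(\beta_i^{-s}q)\,b(x-x_i).$$
It satisfies $\int_{Q^n}\|E_s(q)\|^2dq=1$. By (5), every linear combination $E$ of these bumps satisfies
$$\|U^kE\|\le\min(1,\,C4^\ell\kappa^k)\,\|E\|. \tag{16}$$
Appendix C proves the following lemma.

**Lemma 3** *One can choose $N_1,\dots,N_n$ so that for all $s\in\{0,1/n,\dots,1\}$ we have $|\,\|f_s\|-1|\le1/n$ and $\|Sf_s\|_1\le3n+C\ell$, and for all $\beta\in G$*
$$\Big|\,\|Sf_s-\pi_\beta Sf_s\|-\Big(\int_{Q^n}\|SE_s(q)-\pi_\beta SE_s(\beta q)\|^2dq\Big)^{1/2}\Big|\le\frac2n. \tag{17}$$
*The constant $C$ does not depend on $\delta,K,\sigma$.*

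We shall take $\sigma$ small enough that $\|Sf_s\|_1\le4n$. Since $\|U^kf_0\|$ is non-increasing,
$$\|U^mf_0\|\le4n/m\le0.04. \tag{18}$$

*Angular frequencies.* Let $\mathbb E_t$ denote the average over $\beta$ distributed according to the heat kernel of $G$ at time $t$. For any real square integrable function $V$ of position and path,
$$\langle V-e^{t\Delta}V,V\rangle=\tfrac12\,\mathbb E_t\|V-\pi_\beta V\|^2. \tag{19}$$
By the small time asymptotics of the heat kernel, $\beta=\exp(\sqrt t\,Z_t)$, where $Z_t$ converges in law to a non-degenerate Gaussian vector $Z$ of $\mathfrak g$ as $t\to0$. Since $\Gamma(Z)>0$ almost surely, we can fix $T$ such that $\mathbb E\,e^{-T\,\Gamma(Z)/2}<0.01$. Let
$$t=T/n,\qquad t'=\mu^4t,\qquad\mathcal L=\{l:\mu^{-1}2^{-l}\ge t'^{-1/2}\},\qquad\|V\|_{\mathcal L}^2=\sum_{l\in\mathcal L}\|\widetilde W_lV\|^2.$$
If $l\in\mathcal L$, then $\widetilde W_l$ vanishes on angular frequencies below $t'^{-1/2}$. If $l\notin\mathcal L$, it vanishes on those above $t^{-1/2}$. The spectral theorem and (19) thus give
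$$\|V\|^2-3\,\langle e^{t\Delta}V,V\rangle\ \le\ \|V\|_{\mathcal L}^2\ \le\ \mathbb E_{t'}\|V-\pi_\beta V\|^2. \tag{20}$$
By Proposition 2, the coefficients of $\widetilde SV$ whose first index is in $\mathcal L$ have total norm $\|V\|_{\mathcal L}$. The paths of $Sf_0$ of length at least $m$ have total norm $\|U^mf_0\|$. Hence
$$\|\Phi_mf_0-\Phi_mf_1\|\ge\|Sf_0\|_{\mathcal L}-\|U^mf_0\|-\|Sf_1\|_{\mathcal L}. \tag{21}$$

*Parallel copies.* Since $\|SE_0(q)\|=\|E_0(q)\|=a_n(q)$, (17) implies
$$\|Sf_0-\pi_\beta Sf_0\|\ge\|a_n-\pi_\beta a_n\|-2/n.$$
By (15) and (19),
$$\langle e^{t\Delta}Sf_0,Sf_0\rangle\le\mathbb E_t\Big(1-\frac12\|\pi_\beta a-a\|^2\Big)^n+O(1/n).$$
The integrand lies in $[0,1]$. At $\beta=\exp(X/\sqrt n)$ it converges to $e^{-\Gamma(X)/2}$, uniformly for bounded $X$. The right side therefore tends to $\mathbb E\,e^{-T\,\Gamma(Z)/2}<0.01$. For large $n$, (20) gives
$$\|Sf_0\|_{\mathcal L}\ge0.97. \tag{22}$$

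*Turned copies.* Fix $\rho\ge1$ so that, for all large $n$, the heat kernel at time $t'$ gives mass at least $0.999$ to the set of $\beta=\exp(X/\sqrt n)$ with $|X|\le\rho$. We prove that for these $\beta$
$$\|Sf_1-\pi_\beta Sf_1\|\le C\Big(\delta+\sqrt{\frac{\rho}{\delta K}}+\rho\sqrt\sigma\Big)+o(1), \tag{23}$$
uniformly in $\beta$, with $C$ independent of $\delta,K,\sigma$.

Choose $z\in\mathbb Z^r$ with $|X-\delta X(z)|\le C\delta$ and $|z|\le C\rho/\delta$. Let $E'(q)$ be the translate of $E_1(q)$ by $x_z$. Since $S$ is contractive,
$$\begin{aligned}\|SE_1(q)-\pi_\beta SE_1(\beta q)\|\le\ &\|SE_1(q)-SE'(q)\|+\|E'(q)-E_1(\beta q)\|\\&+\|SE_1(\beta q)-\pi_\beta SE_1(\beta q)\|.\end{aligned}$$
We bound the norm of each term in $\mathbf L^2(Q^n)$.

The operator $S$ commutes with translations. By (6), the first term is at most $C2^{-J}|x_z|=o(1)$.

For the second term, we compare
$$E'(q)=|I|^{-1/2}\sum_{i\in I+z}a_n(\beta_{i-z}^{-1}q)\,b(\cdot-x_i),\qquad E_1(\beta q)=|I|^{-1/2}\sum_{i\in I}a_n(\beta_i^{-1}\beta q)\,b(\cdot-x_i).$$
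Within each sum, the bumps are orthonormal. The indices outside $I\cap(I+z)$ form a proportion at most $C|z|/K$ of each sum, and contribute at most $C\sqrt{\rho/(\delta K)}$. For $i\in I\cap(I+z)$, expanding the exponentials gives
$$|\beta_i^{-1}\beta-\beta_{i-z}^{-1}|\le C\delta\,n^{-1/2}+O(1/n).$$
By (15), these indices contribute at most $C\delta+o(1)$.

For the third term, (16) provides an integer $k\le C\ell$ such that $\|U^kE\|=o(1)\|E\|$ for every envelope $E$. Proposition 3, applied to the paths shorter than $k$, gives
$$\|SE-\pi_\beta SE\|\le\big(C\sqrt\ell\,|\beta-\mathbf 1|+o(1)\big)\|E\|\le\big(C\rho\sqrt\sigma+o(1)\big)\|E\|.$$
With (17), these three bounds prove (23).

We now choose $\delta$, then $K$, then $\sigma$, so that the right side of (23) is below $0.1$ for large $n$. For the remaining $\beta$ we use $\|Sf_1-\pi_\beta Sf_1\|^2\le4\|f_1\|^2\le5$. Then (20) gives
$$\|Sf_1\|_{\mathcal L}\le(0.01+0.005)^{1/2}\le0.13. \tag{24}$$

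*Conclusion.* Inserting (18), (22) and (24) in (21) yields $\|\Phi_mf_0-\Phi_mf_1\|\ge0.8$. The operator $\Phi_m$ is positively homogeneous. With (14), this proves (a) for $f=f_0/\|f_0\|$ and $\tau=\tau_1$.

By the triangle inequality, some $s\in\{0,1/n,\dots,1-1/n\}$ satisfies $\|\Phi_mf_{s+1/n}-\Phi_mf_s\|\ge0.8/n$. With (14) and $\|Sf_s\|_1\le4n$, this proves (b) for $f=f_s/\|f_s\|$ and $\tau=\tau_{1/n}$. $\square$

### 4.2 The Optimal Logarithmic Factor

Theorem 2(a) shows that $m^{3/2}$ cannot be replaced in (3) by a sequence of smaller order. This remains true if one adds a Hessian term and multiplies it and the translation term by any power of $m$. Part (b) determines how far (2) can be improved.

**Corollary 2** *Fix a group and wavelets as in Section 2, and let $\Omega$ be a positive non-decreasing function. Suppose that*
$$\|\Phi_mD_\tau f-\Phi_mf\|\le C\,m\,\|f\|\Big(2^{-J}|\tau|_\infty+\varepsilon_1(\tau)\,\Omega(L(\tau))+|H\tau|_\infty\Big)$$
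*for all $m$, $J$ and all smooth compactly supported $f$ and $\tau$ with $|\nabla\tau|_\infty\le1/2$. Then there exists $c>0$ such that $\Omega(L)\ge c\sqrt L$ for all large $L$. The same conclusion holds if $\Phi_m$ and $m\|f\|$ are replaced by $\Phi$ and $\|Sf\|_1$.*

*Proof:* The coefficients of $\Phi_m$ are a subset of those of $\Phi$. In both cases, Theorem 2(b) gives
$$m^{-1}\le C\,m\,\big(e^{-cm}+m^{-5/2}\,\Omega(m)\big).$$
Hence $\Omega(m)\ge c\sqrt m$ for all large integers $m$, and the result follows by monotonicity. $\square$

The example also bears on the proof of (2). Lemma 7 of [11] bounds the commutator of the whole cascade by $\|Sf\|_1$ times the compensated error of one layer. Combined with Lemma 1, it would allow $\Omega$ to be constant, which Corollary 2 excludes. That lemma thus fails when the compensating rotation depends on $x$, and the omitted term is the commutator of Lemma 2. Corollary 1 shows that (2) is nevertheless true for the wavelets considered here, when $|\nabla\tau|_\infty\le1/2$.

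At infinite depth with the mixed norm, we have proved that a factor $\sqrt{L(\tau)}$ is necessary, but not that it is sufficient. We have also not determined the depth exponent when $\hat\psi$ is not real, in which case the proof of Proposition 3 does not apply.

## A Proof of Lemma 1

We use the $T(1)$ theorem for square functions of Christ and Journé [2], in its dyadic form. Suppose that the kernels $k_j(x,y)$ of operators $\Theta_j$ satisfy
$$|k_j(x,y)|\le M\,w_j(x-y),\qquad|k_j(x,y)-k_j(x,y')|\le M\,(2^{-j}|y-y'|)^{1/2}\,w_j(x-y) \tag{25}$$
for $|y-y'|\le2^j$. Suppose also that for every ball $B$ of radius $\rho$
$$\sum_{2^j\le\rho}\int_B|\Theta_j1|^2\le M^2|B|. \tag{26}$$
Then $\sum_j\|\Theta_jv\|^2\le CM^2\|v\|^2$.

We first record a pointwise bound. Let $u_j$ be a smooth Littlewood-Paley component of $u$, whose multiplier equals $1$ on the supports of all $\hat\psi_{j,\gamma}$. Let $u_j^*=w_j\star|u_j|$. Since $W_{j,\gamma}u=u_j\star\psi_{j,\gamma}$,
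$$|W_{j,\gamma}u|\le Cu_j^*,\qquad|W_{j,\gamma}u-W_{j,\gamma'}u|\le C|\gamma-\gamma'|\,u_j^*,\qquad\sum_j\|u_j^*\|^2\le C\|u\|^2. \tag{27}$$

Fix $\gamma\in G$. Write $\beta_j(x)=\beta_{B(x,2^j)}$ and $\mathcal J=\det\nabla\zeta$, so that $\mathcal J\ge2^{-d}$ and $|\mathcal J-1|\le C\varepsilon$. Define
$$V_jv(x)=\int\psi_{j,\beta_j(x)\gamma}\big(\zeta(x)-\zeta(y)\big)\,v(y)\,dy,\qquad\Theta_j=W_{j,\gamma}-V_j.$$
A change of variables gives $V_j(\mathcal JD_\tau u)(x)=W_{j,\beta_j(x)\gamma}u(\zeta(x))$. It follows from (27) and from $\int\psi=0$ that
$$\sum_j\|V_jv\|^2\le C\|v\|^2\qquad\text{and}\qquad V_j\mathcal J=0. \tag{28}$$

Let us verify (25) with $M=C\varepsilon$. Fix $x$ and $j$, and let
$$h(z)=\psi(\gamma^{-1}z),\qquad Y(z)=2^{-j}\beta_j(x)^{-1}\big(\zeta(x)-\zeta(x-2^jz)\big),\qquad P(z)=Y(z)-z.$$
The kernel of $\Theta_j$ is $2^{-dj}k(2^{-j}(x-y))$, with $k=h-h\circ Y$. For $\rho\ge1$, (10) and (11) bound the normalized $\mathbf L^{2d}$ norm of $\nabla P$ on $B(0,\rho)$ by $C\varepsilon(1+\log\rho)$. Morrey's inequality gives
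$$|P(z)-P(z')|\le C\varepsilon\rho\,|z-z'|^{1/2}\qquad\text{for }|z|,|z'|\le\rho.$$
Since $P(0)=0$, we also have $|P(z)|\le C\varepsilon(1+|z|)^2$. We claim that for $0<|z-z'|\le1$
$$|k(z)|+\frac{|k(z)-k(z')|}{|z-z'|^{1/2}}\le C\varepsilon\,(1+|z|)^{-d-1}. \tag{29}$$
If $\varepsilon(1+|z|)^2\le1$, then $|P|\le C$ at $z$ and $z'$. The claim then follows from
$$k(z)=-\int_0^1\nabla h(z+tP(z))\cdot P(z)\,dt,$$
from the bounds on $P$, which is also $3$-Lipschitz, and from the rapid decay of the derivatives of $h$. If $\varepsilon(1+|z|)^2>1$, we bound $h$ and $h\circ Y$ separately. The map $Y$ is $2$-Lipschitz and $|Y(z)|\ge|z|/2$, so the left side of (29) is at most $C(1+|z|)^{-d-3}$, which again proves the claim. This gives (25).

To verify (26), observe that $\Theta_j1=V_j(\mathcal J-1)$ by (28). The restriction of $\mathcal J-1$ to $2B$ contributes at most $C\varepsilon^2|B|$, also by (28). The kernel of $V_j$ is bounded by $Cw_j(x-y)$, so the remainder has an image bounded on $B$ by $C\varepsilon2^j/\rho$. This proves (26) with $M=C\varepsilon$.

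We now write
$$W_{j,\gamma}D_\tau u(x)-W_{j,\beta_j(x)\gamma}u(\zeta(x))=\Theta_jD_\tau u(x)+V_j\big((1-\mathcal J)D_\tau u\big)(x).$$
By the $T(1)$ theorem and (28), the squared norms of these functions sum over $j$ to at most $C\varepsilon^2\|u\|^2$.

It remains to replace $\beta_j(x)$ by $\beta(x)$. By (27), the squared error is at most
$$C\sum_j\int|\beta(x)-\beta_j(x)|^2\,u_j^*(\zeta(x))^2\,dx.$$
On a cube of side $2^j$, the function $u_j^*\circ\zeta$ varies by a bounded factor. By (10) and (11), the mean of $|\beta-\beta_j|^2$ on this cube is at most $C\varepsilon^2$. The sum is thus at most $C\varepsilon^2\sum_j\|u_j^*\|^2\le C\varepsilon^2\|u\|^2$. All constants are uniform in $\gamma$, so we may integrate over $G$.

For the low-pass filter, the same decomposition applies at the single scale $2^J$, with $h=\phi$, which is $G$-invariant. The size bound in (29) and the bound on $\mathcal J-1$ give $\|AD_\tau u-D_\tau Au\|\le C\varepsilon\|u\|$ by Young's inequality. $\square$

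## B Proof of Lemma 2

This is an operator valued form of the commutator theorem of Coifman, Rochberg and Weiss [3]. We follow Strömberg's argument, given in [8], to check that the constant does not depend on $k$.

The operator $\overline W$ is bounded on $\mathbf L^2$. It is the convolution with the Hilbert valued kernel $\{\phi_J(x),\psi_\lambda(x)\}_\lambda$, whose norm is at most $C|x|^{-d}$ and whose gradient has norm at most $C|x|^{-d-1}$, uniformly in $J$. It is therefore bounded on $\mathbf L^{5/4}$ functions with values in any Hilbert space, with a constant independent of that space [14, Chapter I].

Let $\mathcal C=\overline W(\pi_{\beta(\cdot)}v)-\pi_{\beta(\cdot)}\overline Wv$. It belongs to $\mathbf L^2$, because each $\pi_\beta$ is unitary. Let
$$g(x)=\|v(x)\|_*+\|\overline Wv(x)\|_*,$$
where the derivatives act on $p\in\Lambda^k$ only. They commute with $\overline W$, so $\int g^2\le C\int\|v(x)\|_*^2\,dx$. Let $g^*=(\mathcal M(g^{3/2}))^{2/3}$, where $\mathcal M$ is the uncentered Hardy-Littlewood maximal operator. Then $\|g^*\|\le C\|g\|$.

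Fix a ball $B$ containing a point $x_0$, and let $R(x)=\pi_{\beta(x)}-\pi_{\beta_B}$. The constant operator $\pi_{\beta_B}$ commutes with $\overline W$, so
$$\mathcal C=-R\,\overline Wv+\overline W(\mathbf 1_{2B}Rv)+\overline W(\mathbf 1_{(2B)^c}Rv).$$
By (8), both $\|R(x)v(x)\|$ and $\|R(x)\overline Wv(x)\|$ are at most $C|\beta(x)-\beta_B|\,g(x)$. We apply Hölder's inequality with (10) and (11) to each of the three terms.

The mean norm of the first term on $B$ is at most $C\varepsilon g^*(x_0)$. The mean norm of the second is at most
$$C\Big(\frac1{|B|}\int_{2B}\|Rv\|^{5/4}\Big)^{4/5}\le C\varepsilon\,g^*(x_0).$$
By the gradient bound on the kernel, the oscillation of the third term on $B$ is at most
$$C\sum_{i\ge1}\frac{2^{-i}}{|2^iB|}\int_{2^iB}\|Rv\|\le C\varepsilon\sum_{i\ge1}i\,2^{-i}\,g^*(x_0).$$
The sharp maximal function of $x\mapsto\|\mathcal C(x)\|$ is thus bounded by $C\varepsilon g^*$. The Fefferman-Stein inequality [14, Chapter IV] bounds the norm of an $\mathbf L^2$ function by a constant times the norm of its sharp maximal function. Hence $\|\mathcal C\|\le C\varepsilon\|g\|$. $\square$

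## C Proof of Lemma 3

We first remove a single factor. Let $\{v_i\}_{i\in I}$ be smooth non-negative functions with disjoint compact supports, and let $\alpha_i\in G$. For $c\in\mathbb R_+^I$, of Euclidean norm $|c|$, and for $q\in Q$, define
$$v[c]=\sum_ic_iv_i,\qquad u_N[c]=\sqrt{2/3}\sum_ic_iv_i\,\big(1+\cos(2^N\alpha_i\xi\cdot(x-x_i))\big),\qquad c_i^q=c_i\,a(\alpha_i^{-1}q).$$
Observe that $\int_Q|c^q|^2dq=|c|^2$. We prove that for large $N$
$$\|Su_N[c]-\pi_\beta Su_N[c']\|=\Big(\int_Q\|Sv[c^q]-\pi_\beta Sv[c'^{\beta q}]\|^2dq\Big)^{1/2}+O\big(2^{-N/2}(|c|+|c'|)\big) \tag{30}$$
and
$$\|U^{k+1}u_N[c]\|\le\Big(\int_Q\|U^kv[c^q]\|^2dq\Big)^{1/2}+O(2^{-N/2}|c|). \tag{31}$$
The constants may depend on the $v_i$ and on $J$, but not on $N,c,c',\beta,k$.

The vector $\Psi(\omega)=\{\hat\phi_J(\omega),\hat\psi_\lambda(\omega)\}_\lambda$ has bounded norm, and its gradient has norm at most $C/|\omega|$. Hence $\|\Psi(\omega+\eta)-\Psi(\omega)\|\le C|\eta|/|\omega|$. For $|\omega|=2^N$, the Plancherel formula gives
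$$\|\overline W(e^{i\omega\cdot x}v_i)-\Psi(\omega)\,e^{i\omega\cdot x}v_i\|\le C2^{-N}\|\nabla v_i\|.$$
For large $N$, the only non-zero coordinates of $\Psi(\omega)$ have $j<-N/2$. On these coordinates, $\overline Wv_i$ has total norm at most $C2^{-N/2}\|\nabla v_i\|$.

The $v_i$ have disjoint supports, and at most one of $\hat\psi_\lambda(\pm\omega)$ is non-zero. Up to an error of norm $O(2^{-N/2}|c|)$, the first layer $\overline U^1u_N[c]$ therefore consists of the low-pass coefficient $Av[c^\circ]$, the signals $|W_{j,\gamma}v[c^\circ]|$ for $j\ge-N/2$, and the signals $v[c^{(j+N,\gamma)}]$ for $j<-N/2$.

We insert this description in the identities
$$Su=\{Au,\ S|W_\lambda u|\}_\lambda,\qquad\pi_\beta Su=\{Au,\ \pi_\beta S|W_{\beta\lambda}u|\}_\lambda,$$
and use the contraction of $S$. The indices $j<-N/2$ give the integral over $\mathbb Z\times G$ in (30). The other coordinates give the term $q=\circ$, except for the paths of $Sv[c^\circ]$ and $Sv[c'^\circ]$ which begin with $j<-N/2$. These have norm $O(2^{-N/2}(|c|+|c'|))$, which proves (30). The same description proves (31), because $U^k$ is contractive and $\|U^{k+1}v[c^\circ]\|\le\|U^kv[c^\circ]\|$.

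Now fix $s$ and let $\alpha_i=\beta_i^s$. Let $F_h$ be the product defining $F$, restricted to its first $h$ factors, with $F_0=b$. Let
$$g_h[c]=\sum_ic_i\,F_h\big(\alpha_i^{-1}(x-x_i)\big).$$
The pair $(g_{h-1},g_h)$ has the form $(v,u_{N_h})$. We choose $N_1,\dots,N_n$ successively, so that at each step the error in (30) is at most $n^{-2}(|c|+|c'|)$, for each of the finitely many values of $s$.

Iterate (30) from $h=n$ down to $h=1$. By Minkowski's inequality and $\int_Q|c^q|^2dq=|c|^2$, the total error is at most $(|c|+|c'|)/n$. Taking $c_i=c_i'=|I|^{-1/2}$ proves (17). Taking $c'=0$ and using Proposition 1 gives $|\,\|g_h[c]\|-|c|\,|\le|c|/n$ for all $h$, and in particular the estimate on $\|f_s\|$.

Finally, let $M_{h,k}=\sup_{|c|\le1}\|U^kg_h[c]\|$. We have $M_{h,0}\le2$. By (31) and (5),
$$M_{h,k+1}\le\min\big(M_{h-1,k}+C'2^{-N_h/2},\ C'2^{N_h}\kappa^k\big),$$
where $C'$ does not depend on $N_h$ or $k$. Use the first bound for $k\le N_h^2$ and the second for $k>N_h^2$. If $N_h$ is taken large enough when it is chosen, then
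$$\sum_kM_{h,k}\le3+\sum_kM_{h-1,k}.$$
By (16), $\sum_kM_{0,k}\le C\ell$. Hence $\|Sf_s\|_1\le\sum_kM_{n,k}\le3n+C\ell$. $\square$

## References

[1] A. Bietti and J. Mairal, "Group invariance, stability to deformations, and complexity of deep convolutional representations", J. Machine Learning Research, 20, 2019.

[2] M. Christ and J.-L. Journé, "Polynomial growth estimates for multilinear singular integral operators", Acta Math., 159:51-80, 1987.

[3] R. Coifman, R. Rochberg and G. Weiss, "Factorization theorems for Hardy spaces in several variables", Ann. of Math., 103:611-635, 1976.

[4] G. Friesecke, R. D. James and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity", Comm. Pure Appl. Math., 55:1461-1506, 2002.

[5] D. Geller and I. Z. Pesenson, "Band-limited localized Parseval frames and Besov spaces on compact homogeneous manifolds", J. Geom. Anal., 21:334-371, 2011.

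[6] M. Getter, "Universal admissibility for scattering transforms", arXiv:2608.18064, 2026.

[7] M. Getter and S. I. Trapasso, "The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds", arXiv:2607.21578, 2026.

[8] S. Janson, "Mean oscillation and commutators of singular integral operators", Ark. Mat., 16:263-270, 1978.

[9] F. John, "Rotation and strain", Comm. Pure Appl. Math., 14:391-413, 1961.

[10] S. Kakutani, "On equivalence of infinite product measures", Ann. of Math., 49:214-224, 1948.

[11] S. Mallat, "Group invariant scattering", arXiv:1101.2286, version of January 12, 2011. All numbering refers to this version. A revised version appeared in Comm. Pure Appl. Math., 65:1331-1398, 2012.

[12] F. Nicola and S. I. Trapasso, "Stability of the scattering transform for deformations with minimal regularity", J. Math. Pures Appl., 180:122-150, 2023.

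[13] L. Sifre and S. Mallat, "Rigid-motion scattering for texture classification", arXiv:1403.1687, 2014.

[14] E. M. Stein, "Harmonic Analysis", Princeton University Press, 1993.

[15] I. Waldspurger, "Exponential decay of scattering coefficients", arXiv:1605.07464, 2016.

[16] T. Wiatowski, P. Grohs and H. Bölcskei, "Energy propagation in deep convolutional neural networks", IEEE Trans. Information Theory, 64:4819-4842, 2018.
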